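# The value of enforced diversity in multi-start search on smooth periodic landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract** Parallel multi-start methods often make their threads interact in order to keep start points apart. We determine how much this can achieve when the domain is the $n$-dimensional unit torus, the landscape is translated by an unknown uniform vector, and the value returned by a time-limited local search has curvature at most $L$. We consider *blind* schemes, which may correlate their start points arbitrarily but learn nothing from an unsuccessful search except that it failed. Let $\varepsilon$ be small and $m\ge\varepsilon^{-14}$. On every such landscape, a blind scheme with $m$ starts reaches a level $t$ with probability at most $\varepsilon$ above that with which $m$ independent uniform starts reach $t+\tau$, where $\tau=\varepsilon^{-30}L/(n(m^{2/n}-1))$. For $n\ge2$ and large prime $m$, the dependence of $\tau$ on $L$, $n$ and $m$ is optimal. We deduce that blind interaction gives a vanishing gain on small basins of any shape that are unions of sufficiently large balls, and we identify the critical order of their radius. The proof rests on a dimension-free Gaussian correlation inequality for rare events whose complements are only approximately convex.

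**Keywords** Multi-start search · Parallel algorithms · Space-filling designs · Gaussian correlation inequality · Stochastic localization

## 1 Introduction and literature review

We consider a multi-start method in which $M$ threads launch local searches, each lasting $T_0$ units of time. Wang and Garcia [1] let threads that run a model-based search [3] interact through an acceptance-rejection rule, which keeps their sampling distributions apart. Sun and Garcia [2] carried this scheme over to real time and added a repulsion from start points whose searches did not finish. Both papers compare eigenvalues of the associated Markov chains and conclude that interaction improves on independent threads.

Such a scheme combines two mechanisms. The first is learning: the outcomes of past searches show where to sample next. The second is diversity: start points are spread out so that effort is not duplicated. An eigenvalue comparison does not separate the two, and it does not say what the best rule for enforcing diversity could achieve. There is room for a substantial gain. If the global basin has relative volume $1/m$, then $m$ independent starts find it with probability about $1-1/e$. If translates of the basin tile the domain, then $m$ coordinated starts find it with certainty. The same question arises whenever a lattice or another space-filling design replaces random sampling.

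In this paper we answer the question for landscapes with curvature at most $L$ on the unit torus, translated uniformly at random. To isolate diversity from learning, we study *blind* schemes, whose start points are independent of the translation until the first success. Put
$$H(m)=n\,(m^{2/n}-1).$$
Theorem 1 shows that, for large $m$ and up to a small probability, a blind scheme with $m$ starts can improve on independent threads by at most order $L/H(m)$ in objective value. This holds for each landscape individually, whatever the number and shape of its basins. Theorem 2 shows that the order $L/H(m)$ is attained for $n\ge2$ and large prime $m$. In high dimension the margin is typically negligible. On a quadratic landscape with large $m$, for example, it is smaller by a factor of order $n$ than the effect of doubling the number of independent threads. For basins that are unions of balls, Theorem 3 identifies the order of the radius at which the gain disappears.

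Noonan and Zhigljavsky [4,5] studied partial coverings of high-dimensional cubes by balls and found that the usual exploration schemes can be improved by changing the sampling distribution. Working on the torus removes the boundary effects behind that improvement. In geometry, Coxeter, Few and Rogers [6] proved that complete coverings by equal balls have density at least of order $n$, and Bukh et al. [7] analyzed complete coverings by random translates of convex bodies. Kindler et al. [8] constructed periodic tilings whose cells have nearly the surface area of a ball. Our construction for Theorem 2 is in the same spirit. We know of no earlier comparison with independent sampling that holds for every design and every smooth landscape.

Two ideas from Gaussian analysis enter the proof. The first is Royen's correlation inequality [9], as extended to centered functions by Nakamura and Tsuji [10]. We center by exponential tilting, as Mulgund [11] did for half-spaces. Related tilted and entropic inequalities appear in [12], and we claim no priority for this step. These inequalities require convex sets, and making our failure events convex directly would lose a factor $\sqrt n$. The second idea removes this loss. It is Eldan's stochastic localization [13], run orthogonally to a few directions as in Klartag [14] and Eldan, Koehler and Zeitouni [15]. The combination, Lemma 4, is our main technical contribution.

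The paper is organized as follows. In Sect. 2 we describe independent search and the effect of perturbing the landscape. In Sect. 3 we analyze interactive search and prove that the bound is sharp. In Sect. 4 we treat basins of attraction and the Rastrigin problem.

## 2 Independent multi-start search in real time

Let $\Omega=\mathbb R^n/\mathbb Z^n$ carry its Euclidean distance and its volume $|\cdot|$. We identify functions on $\Omega$ with periodic functions on $\mathbb R^n$. The objective is $f(\cdot-z)$, where $z$ is unknown and uniform on $\Omega$. The function $f$ itself may be known.

### 2.1 Basic computation

We assume that the local search is deterministic and commutes with translations. Let $\ell(x)$ be its end-point after time $T_0$ when $z=0$, and put $F=f\circ\ell$. A search started at $x$ then reports $F(x-z)$.

**Assumption 1** For some $L>0$, the function $F(x)-\frac L2\|x\|^2$ is concave on $\mathbb R^n$.

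This holds whenever $F$ has an $L$-Lipschitz gradient. It therefore covers plain sampling of a smooth objective. It also covers a fixed number of constant-step gradient iterations on a $C^3$ objective, with $L$ depending on that number. The assumption is preserved under minima, so $\frac L2\operatorname{dist}(\cdot,Y)^2$ satisfies it for every nonempty $Y\subset\Omega$.

A search *reaches level $t$* if it reports at most $t$. Let $V(t)=|\{F\le t\}|$. After $k$ periods the threads have made $m=Mk$ starts. If these are independent and uniform, level $t$ is reached with probability
$$P_{\rm ind}(t)=1-(1-V(t))^m\ \ge\ 1-e^{-mV(t)}.\tag{1}$$

### 2.2 Perturbing the landscape

Throughout, $\gamma$ is the standard Gaussian measure on $\mathbb R^n$ and $g\sim\gamma$. The letter $C$ denotes absolute constants, and $\varepsilon_0>0$ is a sufficiently small absolute constant. The function $H$ is increasing and satisfies $H(x)\ge2\log x$. Moreover,
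$$H(ax)\ge \tfrac12a^2H(x)\qquad\text{if }0<a\le1,\ x\ge a^{-2}.\tag{2}$$
Indeed, with $A=a^{-2/n}$ and $X=(ax)^{2/n}\ge A$, we have $AX-1\le(A+1)(X-1)$ and $A+1\le2a^{-2}$.

The first lemma shows that a perturbation of size about $H(m)^{-1/2}$ per coordinate is enough to make any single start unlikely to succeed. The proof is Nash's method; see [16].

**Lemma 1** *Let $\varepsilon\le\varepsilon_0$, $m\ge\varepsilon^{-14}$ and $\delta^2=\varepsilon^{-15}/H(m)$. If $A\subset\Omega$ has volume $p\le1/(\varepsilon m)$, then $u(x)=\Pr(x+\delta g\in A)$ satisfies $\int_\Omega u^2\le\varepsilon^5/m$.*

*Proof* We first show that every smooth $w>0$ with $\int w^2=1$ satisfies
$$\int w^2\log w^2\le\frac n2\log\Big(1+\frac2n\int\|\nabla w\|^2\Big).\tag{3}$$
For $n=1$ put $D=\int w'^2$. The oscillation of $w^2$ on the circle is at most $\int|ww'|\le\sqrt D$. Hence $\int w^4\le\min\{1+D/4,\,1+\sqrt D\}\le\sqrt{1+2D}$. Jensen's inequality gives $\int w^2\log w^2\le\log\int w^4$, which proves (3).

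For general $n$, put $a_j=\int w^2dx_j$ and $D_j=\int(\partial_jw)^2dx_j$. Subadditivity of entropy under product measures [16] bounds the left side of (3) by $\sum_j\int\frac{a_j}2\log(1+2D_j/a_j)$. Jensen's inequality with weights $a_j/n$ then gives (3).

We may assume $p>0$. Let $u_s(x)=\Pr(x+\sqrt s\,g\in A)$ and $N(s)=\int u_s^2$. Then $N(0)=p$ and $N'=-\int\|\nabla u_s\|^2$. For $w=u_s/\sqrt N$, Jensen's inequality gives $\int w^2\log w^2\ge-2\log\int w=\log(N/p^2)$. So (3) yields
$$N'\le-\tfrac12H(N/p^2)\,N.$$
Suppose $N(\delta^2)>\varepsilon^5/m$. Then $N/p^2\ge\varepsilon^7m$ on $[0,\delta^2]$, and (2) gives $N'\le-\frac14\varepsilon^{14}H(m)N$ there. Thus $N(\delta^2)\le e^{-1/(4\varepsilon)}/(\varepsilon m)\le\varepsilon^5/m$, a contradiction. □

## 3 Interactive multi-start search in real time

Fix a target level $t$. A scheme is **blind** if there is a random list $x_1,\dots,x_m\in\Omega$, independent of $z$, from which it takes its start points until some search reaches level $t$. Its success probability is
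$$P(t)=\Pr\big(\min_iF(x_i-z)\le t\big).$$
The list may have any joint distribution and may be tailored to $F$ and $t$. Lattices, low-discrepancy sequences and acceptance-rejection tests on the distances between start points are all blind. So is any rule that reacts only to success or failure, such as repulsion from failed start points, because its feedback before the first success is always the same. The complete scheme of [2] is not blind, since it also uses the local optima found so far.

### 3.1 A correlation inequality for rare events

We use the following theorem of Nakamura and Tsuji [10, Theorem 2.4, with the datum of Sect. 2.2 and Lemma 2.6]. If $h_1,\dots,h_J\ge0$ are log-concave, $0<\int h_j\,d\gamma<\infty$ and $\int x\,h_j\,d\gamma=0$, then
$$\int\prod_jh_j\,d\gamma\ \ge\ \prod_j\int h_j\,d\gamma.\tag{4}$$

**Lemma 2** *Let $D_1,\dots,D_J\subset\mathbb R^n$ be open and convex, with $q_j=1-\gamma(D_j)\le1/25$. Then*
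$$\gamma\Big(\bigcap_jD_j\Big)\ge\exp\Big(-\sum_jq_j\big(1+101\sqrt{q_j}\big)\Big).$$
*By an affine change of variables, the same holds for every nondegenerate Gaussian measure.*

*Proof* Let $\Lambda_j(y)=\log\int_{D_j}e^{\langle y,x\rangle}d\gamma(x)$, and let $\Lambda_j^*$ be its Legendre transform. By the theory of regular exponential families [17, Chap. 9], $\nabla\Lambda_j$ is a diffeomorphism from $\mathbb R^n$ onto $D_j$, with inverse $\nabla\Lambda_j^*$. Put $I_j(a)=\Lambda_j^*(a)-\|a\|^2/2$. This is nonnegative because $\Lambda_j(y)\le\|y\|^2/2$.

Suppose $a\in D_j$ is at distance $d$ from the boundary. Then $D_j\subset\{x:\langle v,x-a\rangle\le d\}$ for a unit vector $v$. Taking $y=a+v/d$ in the Legendre transform gives
$$I_j(a)\ge-\log\Big((2\pi)^{-1/2}\int_{-\infty}^de^{s/d}ds\Big)=\log\frac{\sqrt{2\pi}}{e\,d}.$$
So $I_j$ tends to infinity at the boundary. The set $D=\bigcap_jD_j$ contains $0$, since each $D_j$ is convex and has measure above $1/2$. Therefore
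$$\Psi(a)=\|a\|^2/2+\sum_jI_j(a)$$
attains its minimum at some $a\in D$. With $y_j=\nabla\Lambda_j^*(a)$, stationarity reads $\sum_j(y_j-a)=-a$.

Define $h_j(x)=e^{\langle y_j-a,x\rangle}\mathbf 1_{D_j}(x+a)$. Substituting $x'=x+a$ and using $\nabla\Lambda_j(y_j)=a$, we obtain
$$\int x\,h_j\,d\gamma=0,\qquad\int h_j\,d\gamma=e^{-I_j(a)},\qquad\int\prod_jh_j\,d\gamma=e^{\|a\|^2/2}\gamma(D).$$
By (4),
$$\gamma(D)\ge e^{-\Psi(a)}\ge e^{-\Psi(0)}=\prod_j\inf_y\int_{D_j}e^{\langle y,x\rangle}d\gamma.$$

It remains to bound one factor. Write $q=q_j$, and write $y=\|y\|v$ with $v$ a unit vector. Hölder's inequality gives $\int_{D_j^c}|\langle v,x\rangle|\,d\gamma\le2q^{3/4}$. Let $\alpha=10q^{3/4}$, and let $\phi$ be the probability density with respect to $\gamma$ that is proportional to $\mathbf 1_{D_j}(1+\alpha\mathbf 1_{\{\langle v,x\rangle\ge0\}})$. Then $\int\langle v,x\rangle\phi\,d\gamma\ge0$, because
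$$-2q^{3/4}+\alpha\big((2\pi)^{-1/2}-2q^{3/4}\big)\ge0.$$
Also $\int\phi^2d\gamma\le(1+\alpha^2)/(1-q)$. Two applications of Jensen's inequality give
$$\int_{D_j}e^{\langle y,x\rangle}d\gamma\ge\exp\Big(-\int\phi\log\phi\,d\gamma\Big)\ge\frac{1-q}{1+\alpha^2}\ge e^{-q-101q^{3/2}}.\qquad\square$$

Under Assumption 1, a failure event becomes convex after a quadratic correction. Under $\gamma$ this correction fluctuates by order $\sqrt n$. The next lemma replaces $\gamma$ by Gaussian measures of bounded total variance, while almost preserving the probabilities of finitely many events.

**Lemma 3** *Let $A_1,\dots,A_J\subset\mathbb R^n$ be Borel sets and let $\zeta>0$. There is a random nondegenerate Gaussian measure $\nu=\mathcal N(a,\Sigma)$ such that*
$$\mathbb E\,\nu=\gamma,\qquad\operatorname{tr}\Sigma\le J+1,\qquad\mathbb E\big(\nu(A_j)-\gamma(A_j)\big)^2\le\zeta\quad\text{for all }j.$$

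*Proof* Fix $h\in(0,1)$. We construct a sequence of random Gaussian measures, starting from $\gamma$. Given the current $(a,\Sigma)$ with $\Sigma\preceq I$, put
$$\chi_j(x)=\mathbf 1_{A_j}(a+\Sigma^{1/2}x),\qquad v_j=\int x\,\chi_j\,d\gamma.$$
Let $\Pi$ be the orthogonal projection onto $\{v_1,\dots,v_J\}^\perp$. Draw a fresh $g\sim\gamma$ and set
$$a'=a+\sqrt h\,\Sigma^{1/2}\Pi g,\qquad\Sigma'=\Sigma^{1/2}(I-h\Pi)\Sigma^{1/2}.$$
Then $0\prec\Sigma'\preceq I$, and the average of $\mathcal N(a',\Sigma')$ over $g$ is $\mathcal N(a,\Sigma)$. Since $\operatorname{tr}(\Sigma\Pi)\ge\operatorname{tr}\Sigma-J$,
$$\operatorname{tr}\Sigma'-J\le(1-h)(\operatorname{tr}\Sigma-J).$$
After $N=\lceil h^{-1}\log n\rceil$ steps, the trace is at most $J+1$.

The successive measures of $A_j$ form a martingale. Its next value is
$$\mathbb E\big[\chi_j\big(\sqrt h\,\Pi g+(I-h\Pi)^{1/2}g'\big)\,\big|\,g\big],$$
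where $g'\sim\gamma$ is independent of $g$. Expand $\chi_j$ in Hermite polynomials, in an orthonormal basis adapted to $\Pi$. The conditional expectation removes every term that involves a coordinate in $\ker\Pi$. It multiplies each remaining term of degree $k$ by $h^{k/2}$. No term of degree one remains, because $\Pi v_j=0$. Hence the increment has conditional variance at most $h^2\int\chi_j^2d\gamma\le h^2$. The total variance is at most $Nh^2$, which tends to zero with $h$. □

**Lemma 4** *Let $0<\theta\le1/100$ and $\eta>0$. Suppose that $G_i(x)-\frac\eta2\|x\|^2$ is concave on $\mathbb R^n$ for $i=1,\dots,m$, and put $q_i=\gamma(G_i\le\eta\theta^{-5})$. Then*
$$\gamma\big(\min_iG_i>0\big)\ \ge\ \exp\Big(-\sum_iq_i\Big)-\frac1\theta\sum_iq_i^2-C\sqrt\theta.$$

*Proof* Discard the indices with $q_i>\theta$. By the union bound this costs at most $\theta^{-1}\sum_iq_i^2$. Let $S$ be the sum of the remaining $q_i$. It suffices to prove the lower bound $e^{-S}-C\sqrt\theta$ for the remaining functions, so we may assume $S\le\log(1/\theta)$.

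Collect the remaining indices into groups, closing a group as soon as its sum of $q_i$ reaches $\theta$. This produces $J\le S/\theta+1\le\theta^{-2}-1$ groups, with sums $Q_j\le2\theta$. Let $U_j$ be the minimum of the $G_i$ in group $j$, and put $A_j=\{U_j\le\eta\theta^{-5}\}$. Then $\gamma(A_j)\le Q_j$.

Apply Lemma 3 with $\zeta=\theta^9$. By Chebyshev's inequality, with probability at least $1-\theta$ we have $\nu(A_j)\le Q_j+\theta^3$ for all $j$. Fix such a measure $\nu=\mathcal N(a,\Sigma)$ and define
$$D_j=\big\{x:\ U_j(x)-\tfrac\eta2\|x-a\|^2>0\big\}.$$
The function in this definition is concave, so $D_j$ is open and convex. Also $U_j>0$ on $D_j$.

A point outside $D_j$ either lies in $A_j$ or satisfies $\|x-a\|^2>\theta^{-5}$. Since $\operatorname{tr}\Sigma\le\theta^{-2}$, the latter event has $\nu$-probability at most $\theta^3$. Thus
$$\nu(D_j^c)\le Q_j+2\theta^3\le3\theta,\qquad\sum_j\nu(D_j^c)\le S+2\theta.$$
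Lemma 2 gives
$$\nu\big(\min_jU_j>0\big)\ge\exp\big(-(1+C\sqrt\theta)(S+2\theta)\big).$$
Since $e^{-x}-e^{-(1+b)x}\le b$ for $x,b\ge0$, the right side is at least $e^{-S}-C'\sqrt\theta$ for an absolute constant $C'$. Averaging over $\nu$ completes the proof. □

### 3.2 Analysis

We can now compare an arbitrary blind scheme with independent threads.

**Theorem 1** *Suppose Assumption 1 holds. Let $0<\varepsilon\le\varepsilon_0$ and $m\ge\varepsilon^{-14}$, and put*
$$\tau=\frac{\varepsilon^{-30}L}{n\,(m^{2/n}-1)}.$$
*For every level $t$ and every blind scheme with $m$ starts,*
$$P(t)\ \le\ 1-e^{-mV(t+\tau)}+\varepsilon\ \le\ P_{\rm ind}(t+\tau)+\varepsilon.$$

*Proof* The second inequality is (1). For the first, condition on the list $x_1,\dots,x_m$. Let $A=\{F\le t+\tau\}$ and $p=|A|$. If $mp>\log(1/\varepsilon)$ there is nothing to prove. Otherwise Lemma 1 applies, and we take $\delta$ and $u$ from it.

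Write $z=y-\delta g$, where $y$ is uniform on $\Omega$ and independent of $g$. For fixed $y$, the functions
$$G_i(g)=F(x_i-y+\delta g)-t$$
satisfy the hypothesis of Lemma 4 with $\eta=L\delta^2$. Take $\theta=\varepsilon^3$. Then $\eta\theta^{-5}=\tau$, so $q_i=u(x_i-y)$. Averaging over $y$ gives
$$\mathbb E\sum_iq_i=mp,\qquad\mathbb E\sum_iq_i^2=m\int u^2\le\varepsilon^5.$$
By Lemma 4 and Jensen's inequality,
$$1-P(t)\ge e^{-mp}-\varepsilon^2-C\varepsilon^{3/2}\ge e^{-mp}-\varepsilon.\qquad\square$$

*Remark* Consider $F=\frac L2\operatorname{dist}(\cdot,\mathbb Z^n)^2$ with $m$ large. Independent threads reach a level of order $Lnm^{-2/n}$, and doubling their number lowers it by order $Lm^{-2/n}$. For fixed $\varepsilon$, the margin $\tau$ is only of order $Lm^{-2/n}/n$. The same example shows that some restriction on feedback is necessary, since $O(n)$ exact values of this function determine $z$.

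### 3.3 Sharpness

We next show that the order of $\tau$ cannot be reduced. Write $K^r$ for the closed $r$-neighborhood of a set $K\subset\Omega$.

**Theorem 2** *For every $\varepsilon\in(0,1/2)$ there are $c>0$ and $m_0$ with the following property. For every $n\ge2$ and every prime $m\ge m_0$, there are a closed set $K\subset\Omega$ and points $x_1,\dots,x_m$ such that, with $r^2=c/H(m)$,*
$$\Pr(x_i-z\in K\text{ for some }i)\ge1-\varepsilon,\qquad|K^r|\le\frac{1+\varepsilon}m.\tag{5}$$
*Consequently $F=\frac L2\operatorname{dist}(\cdot,K)^2$ satisfies Assumption 1, and*
$$P(0)\ge1-\varepsilon,\qquad P_{\rm ind}\Big(\frac{cL}{2H(m)}\Big)\le1-e^{-1}+\varepsilon.$$

*Proof* Let $\alpha=\varepsilon/18$, $b=1/\alpha$ and $d=\min\{n,\lceil\log m\rceil\}$. Let $[x]$ be the distance from the origin of the first $d$ coordinates of $x$, measured in $\mathbb R^d/\mathbb Z^d$. Put $W(s)=|\{[x]\le s\}|$, and let $\omega_d$ be the volume of the unit ball of $\mathbb R^d$. The ratio $W(s)/s^d$ is nonincreasing, and
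$$W'(s)\le\min\{d\omega_ds^{d-1},\ dW(s)/s\}.$$

Choose $s_1$ and $R$ with $W(s_1)=\omega_dR^d=b/m$. Then $s_1\ge R\ge\sqrt{d/(2\pi e)}\,m^{-1/d}$. We prove (5) for $r=\alpha^3R/d$. This suffices because $dm^{2/d}\le CH(m)$, so that $r^2\ge c/H(m)$. For $m\ge m_0$ we also have $r\ge\sqrt d/m$.

On $[0,s_1+2r]$ we have $W\le2b/m$. Using the first bound on $W'$ below $R$ and the second above $R$, we get
$$rW'\le2\alpha^2/m\qquad\text{on }[0,s_1+2r].\tag{6}$$

Draw $v$ uniformly from $\{0,\dots,m-1\}^n$ and let $x_j=jv/m$, with indices taken modulo $m$. For $j\ne0$, the point $x_j$ is uniform on the grid of mesh $1/m$. Adding a uniform vector from $[0,1/m)^n$ makes it uniform on $\Omega$ and changes $[\,\cdot\,]$ by at most $r$. Hence, for every fixed $x$,
$$\Pr\big(s\le[x+x_j]\le s'\big)\le W(s'+r)-W(s-r).\tag{7}$$

Define
$$K=\{x:\ [x]\le s_1\text{ and }[x]\le[x+x_j]\text{ for all }j\},$$
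and let $N$ count the indices with $[x_j-z]\le s_1$. If $N\ge1$, the point $x_j-z$ that minimizes $[\,\cdot\,]$ lies in $K$, since the $x_j$ form a group. Averaging over $v$ and $z$ gives $\mathbb EN=b$. By (6) and (7), $\mathbb EN(N-1)\le b(b+2\alpha^2)$. So $N$ has variance at most $2b$, and $\Pr(N=0)\le2\alpha$.

Every $x\in K^r$ satisfies $[x]\le s_1+r$ and $[x]\le[x+x_j]+2r$ for all $j$. The points with $[x]<[x+x_j]$ for all $j\neq0$ form a set of volume at most $1/m$, because its translates by the $x_j$ are disjoint. Let $Z$ be the rest of $K^r$. Each $x\in Z$ satisfies $[x]-2r\le[x+x_j]\le[x]$ for some $j\ne0$. By (6) and (7),
$$\mathbb E|Z|\le m\cdot\frac{2b}m\cdot\frac{8\alpha^2}m=\frac{16\alpha}m.$$
Hence some $v$ satisfies $\Pr(N=0\mid v)+m|Z|\le18\alpha=\varepsilon$, which proves (5). The last assertion follows from (1), after increasing $m_0$. □

## 4 Examples

### 4.1 Basins of attraction

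Let $B\subset\Omega$ be the set of start points from which the local search identifies a global optimum within time $T_0$ when $z=0$. A start at $x$ now succeeds if $x-z\in B$, and blind schemes are defined as before. We make no assumption on $F$. Suppose instead that $B$ is a union of open balls of radius $\rho$ and has volume $p$. The set may be non-convex and disconnected. Put
$$\kappa=\rho^2\,(p^{-2/n}-1).$$
When $p\le2^{-n}$, the number $\sqrt\kappa$ is comparable to $\rho/p^{1/n}$, the ratio of $\rho$ to the side of a cube of volume $p$. A Euclidean ball of volume $p$ has radius of order $\sqrt n\,p^{1/n}$. So $\kappa$ can be large even when the balls are very small on the scale of $B$.

**Theorem 3**

*(a) Let $\varepsilon\le\varepsilon_0$, $p\le\varepsilon^{15}$ and $\kappa\ge4\varepsilon^{-33}$. For every $m$, every blind scheme with $m$ starts succeeds with probability at most $1-e^{-mp}+2\varepsilon$.*

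*(b) For every $\varepsilon>0$ there are $c>0$ and $m_0$ such that the following holds for all $n\ge2$ and all primes $m\ge m_0$. Some union of equal open balls has $\kappa\ge c$ and $|mp-1|\le\varepsilon$, and is found by a blind scheme with $m$ starts with probability at least $1-\varepsilon$.*

*Proof* (a) If $mp\le\varepsilon$, use the union bound. Otherwise $m\ge\varepsilon/p\ge\varepsilon^{-14}$, and (2) gives $H(m)\ge\varepsilon^2n\kappa/(2\rho^2)$. Let $Y$ be the set of centers. Apply Theorem 1 to $\frac12\operatorname{dist}(\cdot,Y)^2$, with $L=1$ and $t=\rho^2/2$. Then $\tau\le\varepsilon\rho^2/(2n)$.

The volume of the open $s$-neighborhood of $Y$, divided by $s^n$, is nonincreasing in $s$ (cf. Kneser [18]). For finite $Y$ this holds within each Voronoi cell of $Y+\mathbb Z^n$, because the cell is convex and contains its center. The general case follows by exhausting a countable dense subset of $Y$. Hence
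$$V(t+\tau)\le(1+\varepsilon/n)^{n/2}p\le(1+\varepsilon)p.$$
The success probability is therefore at most $1-e^{-(1+\varepsilon)mp}+\varepsilon\le1-e^{-mp}+2\varepsilon$.

(b) Take $K$, $r$ and the start points from Theorem 2, with a small $\beta$ in place of $\varepsilon$. The union bound and (5) give $|K|\ge(1-\beta)/m$, so $|K^r\setminus K|\le2\beta/m$. Let $\rho=\sqrt n\,r$, and let $D$ be the open ball of radius $\rho$ about $0$ in $\Omega$. Let $\xi$ be uniform on $D$, represented in $[-\frac12,\frac12]^n$. By symmetry, $\mathbb E\langle\xi,v\rangle^2\le r^2$ for every unit vector $v$. For $\phi=(1-\operatorname{dist}(\cdot,K)/r)_+$ it follows that
$$\int\mathbb E|\phi(x+\xi)-\phi(x)|\,dx\le r\int\|\nabla\phi\|\le2\beta/m.$$
Put $k(x)=\Pr(x+\xi\in K)$. Since $\int|\phi-\mathbf 1_K|\le2\beta/m$, we obtain
$$\int_K(1-k)=\int_{K^c}k\le3\beta/m.$$

Let $Y$ be a Poisson process on $K$ with intensity $\lambda/|D|$, where $\lambda=\log(1/\beta)$, and let $B=Y+D$. A point $x$ lies outside $B$ with probability $e^{-\lambda k(x)}\le\beta+1-k(x)$. It lies inside $B$ with probability at most $\lambda k(x)$. Hence some realization satisfies
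$$m\,|B\triangle K|\le C\beta\log(1/\beta).$$
For small $\beta$ this gives $|mp-1|\le\min\{\varepsilon,1/2\}$ and success probability at least $1-\varepsilon$. Finally, (2) gives $\kappa=r^2H(1/p)\ge r^2H(m)/8$, which is a positive constant depending only on $\beta$. □

### 4.2 Rastrigin problem

The Rastrigin function, one of the test problems in [2], is a sum of terms $s^2+10-10\cos2\pi s$ with $|s|\le5.12$. This term is even and has positive derivative at $5.12$, so its periodic extension has only concave corners. After rescaling, it satisfies the hypotheses on $\varphi$ below. The result compares plain sampling of the periodically extended, randomly translated function.

**Corollary 1** *Let $\varphi$ be a $1$-periodic function that satisfies Assumption 1 in one dimension and attains its minimum only on a null set. Let $F(x)=\sum_{j\le n}\varphi(x_j)$. Suppose that $m_n\to\infty$ and $\log m_n=O(n)$. For any levels $t_n$ and any blind schemes with $m_n$ starts,*
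$$\limsup_{n\to\infty}\big(P(t_n)-P_{\rm ind}(t_n)\big)\le0.$$

*Proof* Suppose that the difference exceeds $2\varepsilon$ along a subsequence, for some $\varepsilon\le\varepsilon_0$. The union bound and (1) give $\varepsilon\le m_nV(t_n)\le\log(1/\varepsilon)$. The constant $L$ does not depend on $n$, so $\tau=O(1/\log m_n)$. By Theorem 1, we obtain a contradiction once we show that $V(t_n+\tau)/V(t_n)\to1$.

Here $V$ is the distribution function of a sum of $n$ independent copies of a bounded non-lattice variable. Call its mean $\mu$ and its variance $\sigma^2$. Pass to a subsequence on which $n^{-1}\log m_n\to\alpha$.

If $\alpha>0$, then $t_n/n$ converges to the point of $(\min\varphi,\mu)$ at which the Cramér rate function $I$ equals $\alpha$. Such a point exists because there is no atom at $\min\varphi$. Uniformly near it, $V(ny)\sim a(y)n^{-1/2}e^{-nI(y)}$, with $I$ smooth and $a$ positive and continuous [19]. Since $\tau\to0$, the ratio tends to one.

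If $\alpha=0$, write $t_n=n\mu-w_n\sigma\sqrt n$. The central limit theorem gives $w_n\to\infty$, and Hoeffding's inequality gives $w_n=O(\sqrt{\log m_n})=o(\sqrt n)$. In this range Cramér's theorem [20, Chap. VIII] states that
$$V(n\mu-w\sigma\sqrt n)\sim\Phi(-w)\exp\big(w^3n^{-1/2}\psi(w/\sqrt n)\big),$$
where $\Phi$ is the normal distribution function and $\psi$ is analytic near zero. Adding $\tau$ to $t_n$ changes $w_n$ by $o(1/w_n)$, so the ratio again tends to one. □

## 5 Conclusions

On a randomly translated periodic landscape with curvature at most $L$, blind interaction among a large number $m$ of starts improves on independent threads by at most order $L/(n(m^{2/n}-1))$ in objective value, up to a small probability. This order is optimal. For small basins made of equal balls, the gain in success probability vanishes as $\kappa\to\infty$ and can be nearly maximal when $\kappa$ is small. Wherever the gain vanishes, an advantage of an interactive scheme of the kind proposed in [1,2] must come from what it learns from unsuccessful searches.

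The powers of $\varepsilon$ have not been optimized, and the bounds are not intended for small instances such as the experiments in [2]. They also do not cover boundary effects or failure probabilities below the error term.
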